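# The number of measurements needed to locate a jump or sharp cusp

Claude

*Autonomous unpublished manuscript*

## Summary

A function with one interior jump or sharp cusp, of known order $\alpha$, is observed in white noise of level $\tau$. The cusp may have any shape, subject to a bound on the derivative. We ask how many adaptively chosen linear measurements of the data, such as wavelet coefficients or sums of them, are needed to locate it at the minimax rate. For $\alpha<1/2$ the number is of order $\log\log(1/\tau)$. If in addition the shape is known up to its amplitude and a Lipschitz background, the number is $\log\log(1/\tau)/\log\{2/(1-2\alpha)\}+O(1)$; this covers jumps of unknown size. For $\alpha>1/2$, with unknown shape and a large enough derivative bound, the number is exponentially larger: it lies between constant multiples of $\log(1/\tau)/\log\log(1/\tau)$ and $\log(1/\tau)$. The lower bounds hold for all randomized adaptive schemes.

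*Some key words:* adaptive measurement; convergence rate; Fisher information; jump; lower bound; sharp cusp; wavelet transformation; white noise model.

## 1. Introduction

A jump or cusp occupies a single point, yet the usual way to find it is to inspect every position. Wang (1995) located an $\alpha$-cusp by maximizing the absolute wavelet transformation over a fine scale. He gave the rate $s_\tau=(\tau^2|\log\tau|^\eta)^{1/(2\alpha+1)}$, for any $\eta>1$, and his discrete implementation computes all the wavelet coefficients. Only a logarithmic factor can be gained in this rate when the shape of the cusp is unknown. Far more can be gained in the number of coefficients, and this paper bounds the gain from both sides.

The rate itself has been studied extensively. Ibragimov & Has'minskii (1981) treated parametric cusps, Korostelev (1987) treated jumps in Lipschitz functions, and Raimondo (1998) removed the logarithm for sharp cusps. Neumann (1997) and Goldenshluger, Tsybakov & Zeevi (2006) obtained faster rates for singularities of known form and order above $1/2$. All these methods use the full data. Wasilkowski & Gao (1992) located singularities by adaptive function evaluations, and Lan, Banerjee & Michailidis (2009) studied multistage designs, in which each stage brings new observations.

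The closest work on our question is that of Kovács, Li, Haubner, Munk & Bühlmann (2020). They located a change in the mean of $n$ observations by $O(\log n)$ queries to cumulative sums, allowing small jumps and changes near the boundary. For an interior jump of fixed size we reduce the count to $\log_2\log n+O(1)$, and we prove in the white noise model that no scheme does better.

Doubly logarithmic counts are known for interpolation search (Yao & Yao, 1976; Perl, Itai & Avni, 1978) and for finding one spike in a vector (Indyk, Price & Woodruff, 2011; Price & Woodruff, 2013). Our upper bounds borrow from both. The lower bound for a spike does not cover a cusp, which is visible at every coarse scale. The main contributions here are two lower bounds, one giving the exact constant for $\alpha<1/2$ and the other showing that doubly logarithmic search is impossible for cusps of unknown shape with $\alpha>1/2$.

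Sections 2 and 3 describe the model and the measurements. Sections 4 and 5 treat orders below and above $1/2$. Section 6 covers discrete data, and Section 7 lists what remains open. The proofs are in the Appendix.

## 2. The white noise model

We observe
$$Y(dx)=f(x)\,dx+\tau W(dx),\qquad x\in[0,1], \tag{1}$$
where $W$ is a standard Wiener process, and we write $Y(x)$ for the integral of $Y(dx)$ over $[0,x]$.

Fix $0\le\alpha<1$, $0<K<L$ and $0<\delta\le1/3$. A function in the class $\mathcal F_\alpha$ is differentiable except at one point $\theta\in[1/3,2/3]$. For $\alpha=0$ we require $|f'|\le L$ away from $\theta$ and $K\le|f(\theta+)-f(\theta-)|\le L$. For $\alpha>0$ we require that $f$ be continuous and that
$$|f(\theta+h)-f(\theta)|\ge K|h|^\alpha,\qquad |f'(x)|\le L|x-\theta|^{\alpha-1}. \tag{2}$$
The first inequality must hold for all $0<h\le\delta$ or for all $-\delta\le h<0$; this is Wang's definition of a cusp. The second holds for all $x\ne\theta$ and makes his differentiability assumption quantitative.

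For $\alpha<1/2$ we also consider a known shape. Let $S(x)=a_+x^\alpha$ for $x>0$ and $S(x)=a_-|x|^\alpha$ for $x<0$. Here $(a_+,a_-)\neq(0,0)$ is known, and $a_+\ne a_-$ if $\alpha=0$. The class $\mathcal G_\alpha$ consists of the functions
$$f(x)=A\,S(x-\theta)+g(x),\qquad \theta\in[1/3,2/3],\quad K\le|A|\le L,$$
where $g$ is Lipschitz with constant $L$ and differentiable away from $\theta$. Both $A$ and $g$ are unknown. This class is contained in $\mathcal F_\alpha$ after a change of constants, and $\mathcal G_0=\mathcal F_0$ when $S(x)=1(x>0)$.

Throughout, put
$$r=\tau^{2/(2\alpha+1)}.$$
No estimate based on all of $Y$ has a better rate than $r$, because the classes contain pairs of functions at $L^2$ distance at most $\tau$ whose cusps are a multiple of $r$ apart. For $\alpha<1/2$, take two translates of one cusp. For $\alpha>1/2$ and large $L/K$, take multiples of the function $\mu$ in the proof of Theorem 4, along two paths that separate at an interval of length of order $r$.

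## 3. Wavelet transformation and linear measurements

A *measurement* is a number $\int\phi\,dY$ with $\phi\in L^2[0,1]$. Every wavelet coefficient, at any scale and for any wavelet, is a measurement, and so is any linear combination of coefficients.

A *scheme* has $k$ rounds of $m$ measurements. The functions used in a round may depend on all earlier answers and on independent randomization. The same $Y$ is used in every round, and the final estimate $\hat\theta$ is a function of the answers and the randomization. A scheme is *sequential* if $m=1$ and *nonadaptive* if $k=1$.

Fix $0<\varepsilon<1$. A scheme has *accuracy* $d$ on a class if $\mathrm{pr}(|\hat\theta-\theta|>d)\le\varepsilon$ for every $f$ in the class. Let $M$ be a sufficiently large constant, depending on $\varepsilon$ and the class. We write $N_\tau(\mathcal F)$ for the least number of sequential measurements that give accuracy $Mr$ on $\mathcal F$.

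Our schemes use the Haar coefficients, normalized as differences of local means:
$$H(s,x)=s^{-1}\{Y(x+s)-2Y(x)+Y(x-s)\}=h(s,x)+\tau(2/s)^{1/2}Z .$$
Here $h(s,x)$ is the expectation and $Z$ is standard normal. At $i$ grid steps from the cusp, $h$ is at most of order $s^\alpha i^{\alpha-1}$. This sequence is square summable exactly when $\alpha<1/2$, which is the source of the transition.

Each of our schemes keeps a current estimate $\zeta$ and a deterministic half-width $w$, and aims to preserve $|\zeta-\theta|\le w$. Initially $\zeta=1/2$, and every new value is projected onto $[1/3,2/3]$. We write $X=w/r$, and $I(s,\zeta,w)$ for the set of multiples of $s$ in $[s,1-s]$ that lie within $2w$ of $\zeta$.

## 4. Jumps and cusps of order below one half

### 4·1. A lower bound

In this section $0\le\alpha<1/2$, and
$$\rho=\tfrac12-\alpha,\qquad \kappa=1/\log(1/\rho).$$
Note that $r^{1-\rho}=\tau$.

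**Theorem 1** *Let $\mathcal F$ be $\mathcal F_\alpha$ or $\mathcal G_\alpha$, and put $R=r\,m^{-\rho/(1-\rho)}$. There is a constant $C$, depending only on the class, such that for $\tau\le1$, $d\ge r$ and every scheme with $k$ rounds of $m$ measurements,*
$$\inf_{f\in\mathcal F}\mathrm{pr}(|\hat\theta-\theta|\le d)\le C\,d\,R^{\rho^k-1}.$$

For $m=1$ and $d=Mr$ the bound is $CMr^{\rho^k}$, so
$$N_\tau(\mathcal F)\ge\kappa\log\log(1/\tau)-O(1). \tag{3}$$
Suppose we ask only for Wang's accuracy $s_\tau$ and allow $m$ to be a power of $\log(1/\tau)$. Then $d/R$ is bounded by a power of $\log(1/\tau)$, and $\{\kappa-o(1)\}\log\log(1/\tau)$ rounds are still needed.

For $k=1$ and $d=Mr$ the bound is $CM(rm)^\rho$. A nonadaptive scheme therefore needs order $1/r$ measurements, and Theorem 5 shows that this many suffice. Thus, among nonadaptive schemes, computing all wavelet coefficients down to scale $r$ is optimal in order.

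### 4·2. Unknown shape

Put $\beta=(1-4\alpha^2)/12$. Start from $w=1$ and repeat the following while $X>M$.

(1). Set $\nu=X^{(2\alpha+1)/3}$ and $s=w/\nu$.

(2). Draw new independent standard normal weights $\xi_x$, for $x\in I(s,\zeta,w)$, and take the two measurements
$$y_0=\sum_x\xi_xH(s,x),\qquad y_1=\sum_x x\,\xi_xH(s,x).$$

(3). Replace $\zeta$ by $y_1/y_0$ and $X$ by $X^{1-\beta}$.

Reading a position from the ratio of two random sums is the device of Indyk et al. (2011). Here it is applied at a scale that becomes finer as the window shrinks.

**Theorem 2** *For small $\tau$, this scheme has accuracy $Mr$ on $\mathcal F_\alpha$ and uses at most $2\beta^{-1}\log\log(1/r)+2$ measurements. Hence, by (3), $N_\tau(\mathcal F_\alpha)$ is of exact order $\log\log(1/\tau)$.*

### 4·3. Known shape

For $\mathcal G_\alpha$, the response of a Haar coefficient to the cusp is described by
$$F(v)=\int_0^1\{S(v+u)-S(v-u)\}\,du,\qquad F'(v)=S(v+1)-2S(v)+S(v-1).$$
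Take $v_0=1/2$ if $\alpha=0$. If $\alpha>0$, take $v_0=2$ when $a_+\ne0$ and $v_0=-2$ otherwise. On $T=[v_0-1/4,v_0+1/4]$ the function $F$ is continuously differentiable, and neither $F$ nor $F'$ vanishes. Put $a=\beta/10$ and proceed as follows.

(1). Make one step of the scheme in Section 4·2, so that $w=r^\beta$.

(2). With $s=r^{\beta/2}$, set $\hat A=H(s,\zeta+v_0s)/\{s^\alpha F(v_0)\}$.

(3). While $X>M$, set $s=4w$ and let $\hat v\in T$ minimize $|F(v)-H(s,\zeta+v_0s)/(\hat As^\alpha)|$. Replace $\zeta$ by $\zeta+s(v_0-\hat v)$ and $X$ by $\max(r^aX,\,X^\rho\log X)$.

Step (3) is a form of interpolation search, and each pass costs one Haar coefficient.

**Theorem 3** *For small $\tau$, this scheme has accuracy $Mr$ on $\mathcal G_\alpha$ and uses at most $\kappa\log\log(1/\tau)+O(1)$ measurements. Hence, by (3),*
$$N_\tau(\mathcal G_\alpha)=\frac{\log\log(1/\tau)}{\log\{2/(1-2\alpha)\}}+O(1).$$
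*In particular, for a jump of unknown size in a Lipschitz function, $N_\tau(\mathcal F_0)=\log_2\log(1/\tau)+O(1)$.*

## 5. Cusps of order above one half

### 5·1. A lower bound

The constant $\kappa$ tends to zero as $\alpha$ increases to $1/2$, which might suggest that milder cusps are cheaper to locate. When the shape is unknown the opposite is true.

**Theorem 4** *Let $1/2<\alpha<1$. There is a constant $L_0(\alpha)$ such that the following holds when $L\ge L_0(\alpha)K$. For every $p>0$ there is $C=C(\alpha,p)$ such that, for all $\tau>0$ and every scheme with $k$ rounds of $m$ measurements,*
$$\inf_{f\in\mathcal F_\alpha}\mathrm{pr}\{|\hat\theta-\theta|\le(2km)^{-Ck}\}\le p .$$

The bound does not depend on $\tau$, so the obstacle is the unknown shape rather than the noise. Accuracy $\tau^b$, for any fixed $b>0$, requires $k\log(2km)$ to be at least of order $\log(1/\tau)$.

### 5·2. Coarse-to-fine search

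A routine search by maxima nearly matches Theorem 4. Let $\Lambda\ge2$, and let $M_1$ be a large constant depending on the class. Let $J$ be the least integer with $Mr\Lambda^J\ge1$, and put $w_j=Mr\Lambda^{J-j}$. In round $j=1,\ldots,J$, set $s=w_j/M_1$ and move $\zeta$ to a maximizer of $|H(s,x)|$ over $I(s,\zeta,w_{j-1})$.

**Theorem 5** *Let $0\le\alpha<1$ and let $\tau$ be small.*

(i) *With $\Lambda=2$, the search has accuracy $Mr$ on $\mathcal F_\alpha$. It uses $O\{\log(1/\tau)\}$ Haar coefficients, all taken from a fixed set of $O(1/r)$ coefficients.*

(ii) *If $m\ge\log(1/\tau)$, accuracy $s_\tau$ is attained in $O\{1+\log(1/\tau)/\log m\}$ rounds of $m$ coefficients.*

Under the conditions of Theorem 4, therefore, there are positive constants $c$ and $C$ such that, for small $\tau$,
$$c\,\frac{\log(1/\tau)}{\log\log(1/\tau)}\le N_\tau(\mathcal F_\alpha)\le C\log(1/\tau).$$
Under the same conditions, the number of rounds in (ii) is optimal in order.

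## 6. Implementation in practice

Suppose that we observe $f(i/n)$, $i=1,\ldots,n$, with independent $N(0,\sigma^2)$ errors, where $\sigma$ is fixed and known. Interpolating the cumulative sums by Brownian bridges gives (1), with $\tau=\sigma n^{-1/2}$ and with $f$ replaced by a step function (Wang, 1995, §2).

For $s\ge1/n$, this replacement changes $h(s,x)$ by at most $(ns)^{-1}$ times the variation of $f$ on $[x-2s,x+2s]\cap[0,1]$. That is $O\{(ns)^{-1}\}$ times the bound in Lemma 2(a) below. When $M$ is large, all the scales we use are large multiples of $r\ge\sigma^2/n$. So Lemma 2 remains valid, and (A3) holds with $1+Z(s)$ in place of $Z(s)$. The upper bounds in Theorems 2, 3 and 5 thus carry over to regression. The lower bounds are claimed only for (1).

For a change in mean, $\alpha=0$ and $g$ is constant. The values $Y(1/3)$, $Y(2/3)$ and $Y(1)$ then determine the two levels and $\theta$ with error $O_p(\tau)$, and can replace step (1) of Section 4·3. The change is located to $O_p(1/n)$ by $\log_2\log n+O(1)$ measurements, each involving at most three values of $Y$.

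## 7. Concluding remark

Wang's definition prescribes only a lower bound on the increments at a cusp. On $\mathcal F_\alpha$ the minimax rate passes smoothly through $\alpha=1/2$, but the number of measurements needed to attain it grows exponentially there.

Several questions remain. At $\alpha=1/2$ we have only the upper bound of Theorem 5. For $\alpha>1/2$ the sequential count is determined only up to a factor $\log\log(1/\tau)$. For $0<\alpha<1/2$ and unknown shape the exact constant is not known. Our schemes also assume a single cusp of known order.

## Appendix
## Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the class. In the lower bounds we put a prior on $f$ and condition on the randomization of the scheme. We may take the functions $\phi$ to be linearly independent, since a dependent one has a known answer and can be replaced by a new one.

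**Lemma 1** *Suppose that $\phi\mapsto\int\phi\,dY$ is a Gaussian process with positive definite covariance. The joint density of the answers at a point $y$ equals the normal density they would have if the functions selected along $y$ had been fixed in advance.*

*Proof.* A Gaussian process remains Gaussian when conditioned on finitely many of its values. The functions of the next round are determined by the values already conditioned on, so the claim follows by induction. This fact is standard; see Traub, Wasilkowski & Woźniakowski (1988, Ch. 6). □

**Lemma 2** *There are constants $c_0,M_0,s_0>0$ such that, for $f\in\mathcal F_\alpha$ and $s\le s_0$,*

(a) $|h(s,x)|\le Cs^\alpha(1+|x-\theta|/s)^{\alpha-1}$ *for $s\le x\le1-s$;*

(b) $|h(s,x^*)|\ge c_0s^\alpha$ *for some nonrandom multiple $x^*$ of $s$ with $|x^*-\theta|\le M_0s$.*

*Proof.* The variation of $f$ on $[x-s,x+s]$ bounds $|h(s,x)|$. It is $O(s^\alpha)$ if $|x-\theta|\le2s$, and $O(s|x-\theta|^{\alpha-1})$ otherwise. This gives (a).

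For (b), let $\bar f_i$ be the mean of $f$ on $[is,(i+1)s]$, so that $h(s,is)=\bar f_i-\bar f_{i-1}$. Let $i$ index a block containing $\theta$. If $\alpha=0$, then $|\bar f_{i+1}-\bar f_{i-1}|\ge K-4Ls$, which suffices.

If $\alpha>0$, suppose by symmetry that the first inequality in (2) holds on the right. By continuity, $f-f(\theta)$ has constant sign on $(\theta,\theta+\delta]$. Hence, for an integer $M_0\geq2$ with $(M_0+1)s\le\delta$,
$$|\bar f_{i+M_0}-f(\theta)|\ge K(M_0-1)^\alpha s^\alpha,\qquad |\bar f_i-f(\theta)|\le(L/\alpha)s^\alpha .$$
Choose $M_0$ with $K(M_0-1)^\alpha\ge L/\alpha+1$. Then one of the $M_0$ intervening differences is at least $s^\alpha/M_0$ in absolute value. □

*Proof of Theorem 1.* Take $f(x)=KS(x-\theta)$, using $a_+=1$ and $a_-=0$ for $\mathcal F_\alpha$. For a density $p$, write $\mathcal J(p)=\int p'^2/p$. Give $\theta$ the density $p_0$ proportional to $\cos^2\{3\pi(\vartheta-1/2)\}$ on $[1/3,2/3]$. It is absolutely continuous on the line, and $\mathcal J(p_0)<\infty$.

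By Gram–Schmidt orthogonalization, we may take the functions $\phi_{ti}$, for rounds $t\le k$ and $i\le m$, to be orthonormal. Extend them by zero outside $[0,1]$. The answers are
$$y_{ti}=u_{ti}(\theta)+\tau z_{ti},\qquad u_{ti}(\vartheta)=K\int\phi_{ti}(x)S(x-\vartheta)\,dx .$$
By Lemma 1, the errors of round $t$ are independent standard normal variables, independent of $\theta$ and of the earlier answers. Each $u_{ti}$ is absolutely continuous, with $u_{ti}'(\vartheta)=-K\int\phi_{ti}(\vartheta+v)\,dS(v)$ almost everywhere.

We first bound the information in one round, by a splitting argument like that of Rumin (2011). Split the last integral into the parts $|v|\le\ell$ and $|v|>\ell$. The variation of $S$ on $[-\ell,\ell]$ is at most $C\ell^\alpha$, so the first part has $L^2(d\vartheta)$ norm at most $C\ell^\alpha$. The second part is the inner product of $\phi_{ti}$ with a function that does not depend on $i$. That function has squared norm at most $C\ell^{2\alpha-1}$, because $\alpha<1/2$. Bessel's inequality now gives, for any bounded density $p$,
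$$\sum_{i=1}^m\int u_{ti}'^2\,p\le C\big(m\|p\|_\infty\ell^{2\alpha}+\ell^{2\alpha-1}\big).$$
An absolutely continuous density with compact support satisfies $\|p\|_\infty\le\int|p'|\le\mathcal J(p)^{1/2}$. Taking $\ell=1/(m\|p\|_\infty)$, we obtain
$$\sum_{i=1}^m\int u_{ti}'^2\,p\le Cm^{2\rho}\mathcal J(p)^\rho. \tag{A1}$$

Let $p_t$ be the posterior density after round $t$. It is proportional to $p_{t-1}(\vartheta)\exp[-\sum_i\{y_{ti}-u_{ti}(\vartheta)\}^2/(2\tau^2)]$, so
$$(p_t'/p_t)(\theta)=(p_{t-1}'/p_{t-1})(\theta)+\tau^{-1}\sum_iz_{ti}u_{ti}'(\theta).$$
Put $\mathcal J_t=E\mathcal J(p_t)=E\{(p_t'/p_t)(\theta)^2\}$. The terms on the right of the display are orthogonal, as in the proof of the van Trees inequality (Gill & Levit, 1995). Therefore (A1) and Jensen's inequality give
$$\mathcal J_t=\mathcal J_{t-1}+\tau^{-2}E\sum_i\int u_{ti}'^2\,p_{t-1}\le\mathcal J_{t-1}+C\tau^{-2}m^{2\rho}\mathcal J_{t-1}^\rho .$$
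Since $R^{1-\rho}=\tau m^{-\rho}$, the numbers $x_t=R^2\mathcal J_t$ satisfy $x_t\le x_{t-1}+Cx_{t-1}^\rho$.

With this $C$, put $D=\max\{\mathcal J_0,(1+C)^2\}$ and $b_t=DR^{2\rho^t}$. The sequence $b_t$ is nondecreasing, and $x_0\le b_0$. If $b_k\le1$, induction gives $x_t\le(1+C)b_{t-1}^\rho\le b_t$ for $t\le k$. The probability of success under the prior then satisfies
$$\mathrm{pr}(|\hat\theta-\theta|\le d)\le2d\,E\|p_k\|_\infty\le2d\,\mathcal J_k^{1/2}\le2D^{1/2}d\,R^{\rho^k-1}.$$
If $b_k>1$, the last expression exceeds $2d/R>1$, so the bound holds trivially. □

*Proof of Theorem 2.* Consider one step, and let $\mathcal E$ be the event that $|\zeta-\theta|\le w$ at its start. We have $s\le\tau^{2/3}\le s_0$, and $\nu\ge M_0$ if $M\ge M_0^3$. On $\mathcal E$, the set $I(s,\zeta,w)$ therefore contains $x^*$ and lies within $3w$ of $\theta$. Also,
$$\tau^2s^{-2\alpha-1}=(\nu/X)^{2\alpha+1}=\nu^{2\alpha-2}. \tag{A2}$$

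By Lemma 2(b), (A2) and Chebyshev's inequality, $|H(s,x^*)|\ge c_0s^\alpha/2$ except with probability $C/\nu$. Given $Y$ and the earlier weights, $y_0$ is centred normal, and on $\mathcal E$ its variance is at least $H(s,x^*)^2$. Hence, for $\lambda>0$,
$$\mathrm{pr}(\mathcal E,\ |y_0|\le s^\alpha/\lambda)\le C/\lambda+C/\nu .$$
Next, sum over the nonrandom set of grid points within $3w$ of $\theta$. Lemma 2(a) and (A2) give
$$E\{1_{\mathcal E}(y_1-\theta y_0)^2\}\le\sum_x(x-\theta)^2EH(s,x)^2\le C\big(s^{2\alpha+2}\nu^{2\alpha+1}+\nu w^2\tau^2/s\big)\le Cw^2s^{2\alpha}\nu^{-2\rho}.$$
Thus $\mathrm{pr}(\mathcal E,\ |y_1-\theta y_0|>\lambda ws^\alpha\nu^{-\rho})\le C/\lambda^2$.

Take $\lambda=\nu^{\rho/4}$, and note that $\nu^{\rho/2}=X^\beta$. The two bounds give
$$\mathrm{pr}(\mathcal E,\ |y_1/y_0-\theta|>wX^{-\beta})\le CX^{-\beta/2}.$$
Each step multiplies $\log X$ by $1-\beta$, which gives the stated count. Summing backwards from the last step, the total failure probability is at most $C\sum_{i\ge0}M^{-\beta(1-\beta)^{-i}/2}$. This is less than $\varepsilon$ for large $M$. □

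*Proof of Theorem 3.* By the preceding proof, step (1) fails with probability at most $Cr^{\beta/2}$. Define
$$Z(s)=s^{-1/2}\sup_{|x-\theta|\le4s}|W(x)-W(\theta)|,$$
so that $EZ(s)\le C$. The background $g$ contributes at most $Ls$ to $h(s,x)$. Hence, simultaneously for all $\zeta$ with $|\zeta-\theta|\le s/4$,
$$\left|\frac{H(s,\zeta+v_0s)}{As^\alpha}-F\Big(v_0+\frac{\zeta-\theta}{s}\Big)\right|\le C\{s^{1-\alpha}+(r/s)^{1-\rho}Z(s)\}. \tag{A3}$$
Taking $s=r^{\beta/2}$ shows that $|\hat A/A-1|\le r^{2a}$ with probability tending to one, uniformly over the class.

Suppose that this holds and that $|\zeta-\theta|\le w\le r^\beta$. Since $|F'|$ is bounded below on $T$, (A3) shows that the next estimate $\zeta'$ satisfies
$$|\zeta'-\theta|/r\le C_1\{r^{2a}X+X^\rho Z(4w)\}.$$
For small $r$, the right side is at most $\max(r^aX,X^\rho\log X)$ unless $Z(4w)>(\log X)/(2C_1)$. That event has probability at most $C/\log X$.

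Let $u_j$ be the value of $\log X$ after $j$ passes through step (3). Then $u_0\le\log(1/r)$ and
$$u_{j+1}=\max\{u_j-a\log(1/r),\ \rho u_j+\log u_j\}.$$
For large $M$ we have $1\le u_{j+1}\le(1-a)u_j$ as long as $u_j>\log M$. The failure probabilities therefore sum to at most $C/\log M$, and $\sum_j(\log u_j)/u_j\le C$.

The first term in the maximum is used at most $1/a$ times. In every other pass,
$$\log u_{j+1}\le\log u_j-\log(1/\rho)+(\log u_j)/(\rho u_j).$$
So there are at most $\kappa\log u_0+O(1)$ passes. Steps (1) and (2) add three measurements. □

*Proof of Theorem 4.* We hide the cusp in a tree and show that each round can descend only a few levels. This plan follows lower bounds for parallel optimization (Nemirovski, 1994). Fix a small $p'>0$. Constants in this proof depend only on $\alpha$ and $p'$.

*The prior.* Since $\alpha>1/2$, there is an integer $B\ge2$ with
$$\gamma=(3B)^{2-2\alpha}/B<1 .$$
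Form a tree of closed intervals with root $[0,1]$, in which the children of an interval are the $B$ equal parts of its middle third. An interval $D$ of depth $j(D)=j$ has length $\lambda_j=(3B)^{-j}$. Choose a uniformly random path $D_0\supset D_1\supset\cdots$, and let $\theta$ be its limit. Let $e(D)$ be the largest $i$ with $D\subset D_i$.

Fix a smooth function $b$ supported on $[0,1]$, with $0\le b\le1$ and $b=1$ on $[1/3,2/3]$. Put
$$b_D(x)=|D|\,b\{(x-\inf D)/|D|\},\qquad a_j=\lambda_j^{\alpha-1},\qquad \omega_j=\omega/(j+1)^2,$$
where $\omega>0$ will be small. With independent standard normal $\xi_D$, define
$$\mu=\sum_ja_jb_{D_j},\qquad g=\sum_D\omega_{j(D)}a_{e(D)}\xi_Db_D,\qquad f=2K(3B)^\alpha(\mu+g).$$

The variable $\Xi=\sum_j(j+1)^{-2}\max_{j(D)=j}|\xi_D|$ has finite mean, because the $j$th maximum has mean $O\{(j+1)^{1/2}\}$. So both series converge uniformly, almost surely.

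For $x\ne\theta$, let $j$ be the largest index with $x\in D_j$, so that $|x-\theta|\le\lambda_j$. Every term of $\mu$ is maximal at $\theta$, and the term of index $j+1$ vanishes at $x$. Hence
$$\mu(\theta)-\mu(x)\ge\lambda_{j+1}^\alpha\ge(3B)^{-\alpha}|x-\theta|^\alpha .$$
At each depth, at most one $b_D$ has a nonzero derivative at $x$, and it has $e(D)\le j$. The differentiated series thus converge locally uniformly away from $\theta$, and
$$|\mu'(x)|\le C_\alpha|x-\theta|^{\alpha-1},\qquad |g'(x)|\le\|b'\|_\infty\,\omega\,\Xi\,|x-\theta|^{\alpha-1},$$
where $C_\alpha$ depends only on $\alpha$. Integrating the second bound shows that $f\in\mathcal F_\alpha$ whenever $\|b'\|_\infty\omega\Xi\le\alpha(3B)^{-\alpha}/2$ and $L\ge L_0(\alpha)K$, for a suitable $L_0(\alpha)$. Choose $\omega$ so that this event has probability at least $1-p'$. Rescaling $Y$ changes only $\tau$, so from now on we take $f=\mu+g$.

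*Truncated models.* For $0\le l\le\infty$, define model $l$ by replacing $\mu$ with $\mu^l=\sum_{j\le l}a_jb_{D_j}$, and $a_{e(D)}$ with $a_{e(D)\wedge l}$. Model $l$ depends on the path only through $D_l$, and model $\infty$ is the true one.

Let $y^t$ be the vector of answers in the first $t$ rounds. For a function $u$, let $[u]_t$ be the vector of its inner products with the $tm$ functions used in those rounds; these functions are determined by $y^{t-1}$. By Lemma 1, given the path, the density $G_t^l$ of $y^t$ in model $l$ is the normal density with mean $[\mu^l]_t$ and covariance
$$V_t^l=\tau^2\Gamma_t+\sum_D\omega_{j(D)}^2\,a_{e(D)\wedge l}^2\,[b_D]_t[b_D]_t^{T},$$
where $\Gamma_t$ is the Gram matrix of the functions. The matrices $V_t^l$ are positive definite and nondecreasing in $l$.

Let $\ell\ge1$ be an integer. Put $l_t=t\ell$ for $0\le t\le k$, and $l_{k+1}=\infty$. Let $P$ be the true joint law of the path and $y^k$. Let $Q$ be the law in which the path has the same distribution, but the answers of round $t$ have conditional density $G_t^{l_t}/G_{t-1}^{l_t}$, with $G_0^l=1$. Then
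$$\frac{dQ}{dP}=\prod_{t=1}^k\frac{G_t^{l_t}(y^t)}{G_t^{l_{t+1}}(y^t)}. \tag{A4}$$
Under $Q$, the vector $y^t$ is independent of the rest of the path given $D_{l_t}$. All expectations below are taken under $Q$.

*Deep levels have little effect.* Write $N=km$ and $\|x\|_V=(x^TV^{-1}x)^{1/2}$. Fix $t$, and abbreviate
$$l=l_{t-1},\qquad V_0=V_t^{l},\qquad V=V_t^{l_t},\qquad V'=V_t^{l_{t+1}},$$
so that $V_0\le V\le V'$. Define
$$T_t=\mathrm{tr}\{V^{-1}(V'-V)\},\qquad d_t=\|[\mu^{l_{t+1}}-\mu^{l_t}]_t\|_V .$$
Condition on $D_l$ and $y^{t-1}$. This fixes $V_0$ and all the vectors $[b_D]_t$, and the path below $D_l$ remains uniform. Multiplying the formula for $V_0$ by $V_0^{-1}$ and taking the trace gives
$$\sum_{D\subset D_l}\omega_{j(D)}^2\,a_l^2\,\|[b_D]_t\|_{V_0}^2\le N. \tag{A5}$$
A given descendant of $D_l$ of depth $i$ lies on the path with probability $B^{-(i-l)}$, and $B^{-(i-l)}a_i^2=\gamma^{i-l}a_l^2$.

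Only intervals with $e(D)>l+\ell$ contribute to $V'-V$. Replacing $V^{-1}$ by the larger matrix $V_0^{-1}$ and using (A5), we get
$$ET_t\le N\sum_{i>l+\ell}\gamma^{i-l}\le CN\gamma^\ell. \tag{A6}$$
In the same way, (A5) gives $E(a_i^2\|[b_{D_i}]_t\|_{V_0}^2)\le N\gamma^{i-l}/\omega_i^2$. By Minkowski's inequality,
$$(Ed_t^2)^{1/2}\le N^{1/2}\sum_{i>l+\ell}\gamma^{(i-l)/2}/\omega_i\le CN^{1/2}(k\ell)^2\gamma^{\ell/2}=:\Delta. \tag{A7}$$

*Comparison of $P$ and $Q$.* Put $q_t=\|y^t-[\mu^{l_t}]_t\|_V$. Since $V'\ge V$,
$$\|y^t-[\mu^{l_{t+1}}]_t\|_{V'}\le q_t+d_t. \tag{A8}$$
Also $\log\det(V^{-1}V')\le T_t$. The logarithm of the $t$th factor in (A4) is therefore at most $T_t/2+q_td_t+d_t^2/2$.

Under $Q$, the variable $q_1^2$ is $\chi^2_m$. For $t<k$, the variable $q_{t+1}^2$ is the square of the left side of (A8) plus the squared standardized residual of round $t+1$, which is again $\chi^2_m$. Hence $(Eq_t^2)^{1/2}\le k(m^{1/2}+\Delta)$ for all $t\le k$. With (A6) and (A7), this yields
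$$E\log(dQ/dP)\le k\{CN\gamma^\ell+k(m^{1/2}+\Delta)\Delta+\Delta^2\}.$$
The right side is at most $\gamma^{\ell/2}$ times a fixed polynomial in $N$ and $\ell$. Take $\ell=\lceil C_2\log(2N)\rceil$. If $C_2$ is large, then for all $k$ and $m$ the right side is at most $p'^2$, and $3B^{-\ell}\le p'$. By Pinsker's inequality, $P$ and $Q$ differ by at most $p'$ in total variation.

Under $Q$, given $D_{k\ell}$ and all the answers, $D_{(k+1)\ell}$ is uniform among $B^\ell$ intervals. At most three of them come within $d=\lambda_{(k+1)\ell}/2$ of $\hat\theta$. Thus $Q(|\hat\theta-\theta|\le d)\le p'$, and so $P(|\hat\theta-\theta|\le d)\le2p'$.

Since $f\in\mathcal F_\alpha$ with prior probability at least $1-p'$, the infimum of the success probability over the class is at most $2p'/(1-p')$. This is at most $p$ when $p'$ is small. Finally, $d\ge(2km)^{-Ck}$. □

*Proof of Theorem 5.* By Lemma 2(a), choose $M_1\ge\max(M_0,1/s_0,1)$ so that $|h(s,x)|\le c_0s^\alpha/2$ whenever $|x-\theta|>M_1s$. Each round then has $s\le s_0$ and uses at most $5M_1\Lambda$ coefficients.

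Suppose that $|\zeta-\theta|\le w_{j-1}$ before round $j$. Then $x^*$ is among the points inspected. The maximizer lies within $M_1s=w_j$ of $\theta$, unless the noise reaches $c_0s^\alpha/4$ in absolute value at some grid point within $3w_{j-1}$ of $\theta$. There are at most $C\min(\Lambda,1/r)$ such points, so the total failure probability is at most
$$C\min(\Lambda,1/r)\sum_{i\ge0}\exp\{-c(M\Lambda^i)^{2\alpha+1}\}.$$

For (i), take $\Lambda=2$ and $M$ large. The grids are nonrandom and have $O(1/r)$ points in total. For (ii), take $\Lambda=m/(5M_1)$ and replace $M$ by $s_\tau/r$. Then $M^{2\alpha+1}=|\log\tau|^\eta$ with $\eta>1$, so the bound tends to zero. In both cases $J\le1+\log(1/r)/\log\Lambda$. □
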